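# Optimal approximation for non-monotone submodular functions with nearly linearly many value queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The best ratio achievable with polynomially many value queries for maximizing a nonnegative submodular function over a matroid was recently identified as a constant $\chi$ between $0.464$ and $0.471$. The algorithm that approaches it makes $\tilde O(n^5)$ value queries. We show that for every fixed $\epsilon>0$, a randomized algorithm achieves $\chi-\epsilon$ in expectation with $n\cdot\mathrm{polylog}(n)$ value queries. The ratio is optimal up to $\epsilon$, and the number of value queries is optimal up to logarithmic factors. The same bound holds for the multilinear relaxation over any solvable down-closed polytope that contains the unit vectors. The remaining work, including access to the constraint, is polynomial, and the constants depending on $\epsilon$ are very large.

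## 1 Introduction

Submodular functions model coverage, influence and utility with diminishing returns. When cuts or penalties for redundancy are involved, they are not monotone. An algorithm usually sees such a function through a value oracle, and the number of oracle calls is the standard measure of its cost.

Badanidiyuru and Vondrák [1] set out to match the best approximation guarantees with far fewer calls. For monotone functions, they obtained $1-1/e-\epsilon$ with nearly linearly many queries under a cardinality constraint, and nearly quadratically many under a matroid constraint. Nearly linear bounds are now known for a knapsack [8] and for a matroid [3, 15].

For non-monotone functions, the optimal ratio was found only recently. The guarantee for matroids and down-closed polytopes rose from $1/e$ [9] to $0.401$ [2]. Aggarwal and Lu then obtained $4/9$, and Aggarwal and Du obtained $2\sqrt3-3$ (see [7] for both). Finally, Chen, Gao, Lin, Sun and Zhang [7] defined a constant $\chi\in[0.464,0.471]$ and showed that $\chi-\epsilon$ is achievable in polynomial time. They also showed that $\chi+\epsilon$ requires exponentially many queries, even for partition matroids. This leaves a wide gap between the best algorithms and the fast ones:

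- The $(\chi-\epsilon)$-approximation of [7] uses $O_\epsilon(n^5\log^2 n)$ value queries, even for a cardinality constraint.
- The published algorithms with nearly linearly many value queries that we know of guarantee $1/4-\epsilon$ [11] or $1/e-\epsilon$ [3, 4].

We close this gap.

**Our results.** Let $F$ denote the multilinear extension of a function $f$ on $n$ elements.

**Theorem 1.1.** *For every fixed $\epsilon>0$ there is a randomized polynomial-time algorithm with the following guarantee. Given a nonnegative submodular function $f$ and a solvable down-closed polytope $P\subseteq[0,1]^n$ containing the unit vectors, it makes $O_\epsilon(n\log^{34}n)$ value queries to $f$ and returns $x\in P$ with $\mathbf E[F(x)]\ge(\chi-\epsilon)\max_P F$.*

**Theorem 1.2.** *For every fixed $\epsilon>0$ there is a randomized algorithm that maximizes a nonnegative submodular function subject to a matroid constraint with expected ratio $\chi-\epsilon$. It uses $O_\epsilon(n\log^{34}n)$ value queries and polynomially many independence queries and other operations.*

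Any constant ratio requires $\tilde\Omega(n)$ value queries, already for monotone functions and a cardinality constraint [13]. So, up to $\epsilon$, nearly linearly many queries give the same worst-case ratio for matroids as any polynomial number.

These are results about query complexity, and the algorithm is not practical. It uses a finite table of constants whose existence we prove for each $\epsilon$. We have not optimized the power of the logarithm.

| Constraint | Ratio | Value queries | Previous bound for this ratio [7] |
|---|---|---|---|
| Cardinality | $\chi-\epsilon$ | $\tilde O_\epsilon(n)$ | $\tilde O_\epsilon(n^5)$ |
| Matroid | $\chi-\epsilon$ | $\tilde O_\epsilon(n)$ | $\tilde O_\epsilon(n^5)$ |
| Polytope as in Theorem 1.1 | $\chi-\epsilon$ | $\tilde O_\epsilon(n)$ | $\tilde O_\epsilon(n^6)$ exact values or gradients of $F$ |

Figure 1: Summary of the bounds.

**Our techniques.** As in [7], we use an inequality of the form $\chi F(o)\lesssim F(x')+\langle g,o-x\rangle$. Here $x'\le x$, and $g$ is built from derivatives of $F$ without knowledge of the optimum $o$. Online linear optimization makes the last term small on average. Three ingredients let us do this in polylogarithmically many rounds of $\tilde O(n)$ queries each.

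*A comparison inequality with bounded probes:* We need bounds, independent of $n$, on the weights in $g$, and we need control of the points where derivatives are taken. We prove such an inequality from the definition of $\chi$. The plan of this proof is taken from [7]: use duality with balanced functions, scale the small coordinates jointly, and omit an intermediate range of coordinates.

*Geometrically decreasing caps:* We spend an $\epsilon$ fraction of the polytope to obtain upper bounds $c_i$ on all marginal values, such that $\max_{y\in P}\langle c,y\rangle$ is at most a polylogarithmic multiple of the optimum. A preliminary phase with a similar purpose appears in [4] for monotone functions and matroids. Ours works for non-monotone functions and general polytopes.

*Sampling deficits:* Caps do not bound the marginal values from below. An element of small value can destroy a large value on a rare event, so direct sampling may need about $n$ queries per derivative. We observe that the gap between cap and marginal value is superadditive over intervals of elements. A random walk down a binary tree then finds the rare losses with the correct probabilities. Tree sampling of subgradients was used for submodular minimization in [5].

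**Organization.** Section 2 contains definitions and basic facts. Sections 3, 4 and 5 develop the three ingredients, and Section 6 combines them.

## 2 Preliminaries

**Notation.** Throughout, $f:2^E\to\mathbb R_+$ is submodular, hence subadditive, and $f_S(A)=f(S\cup A)-f(S)$. Vector inequalities, products $x\circ y$ and minima $x\wedge y$ are coordinatewise. We write $c(A)=\sum_{i\in A}c_i$ and $x\oplus y=x+y-x\circ y$.

We assume that $1/\epsilon\ge10$ is an integer. By adding dummy elements, we also assume that $n$ exceeds a constant depending on $\epsilon$. Real arithmetic and uniform sampling are exact.

**Polytopes.** A polytope $P$ is down-closed if $0\le x\le y\in P$ implies $x\in P$. It is solvable if linear functions can be maximized over it in polynomial time.

**The multilinear extension.** Let $R(x)$ contain each $i$ independently with probability $x_i$. Then $F(x)=\mathbf E[f(R(x))]$, and $OPT=\max_PF$. A smooth function is *DR* if all entries of its Hessian are nonpositive. Such a function has a nonincreasing gradient and is concave along nonnegative directions. The function $F$ is DR, and affine substitutions with nonnegative coefficients preserve this property.

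**The constant $\chi$.** Fix $q\in(\mathbb Q\cap(0,1))^k$. The *defects* of a smooth function $J(u,v)$ on $[0,1]^{2k}$ are
$$e_j(w)=(1-q_j)\,\partial_{u_j}J(w,w)-q_j\,\partial_{v_j}J(w,w),\qquad w\in[0,1]^k.$$
We call $J$ *balanced* if they all vanish. Following [7, Eq. (1.1)],
$$\chi=\inf_{k,q,J}\ \frac{\max_{0\le w\le q}J(w,w)}{J(\mathbf 1,\mathbf 0)}.$$
Here $J$ ranges over balanced polynomials with rational coefficients that are strictly positive and have strictly negative Hessian entries on the cube.

At a general point $(u,v)$ we put $w_j=q_ju_j+(1-q_j)v_j$. Every function of $w$ alone is balanced. If $J$ has defects $e_j$, then $J-\sum_j(u_j-v_j)e_j(w)$ is balanced. We will use the balanced function
$$\Xi=k^2+1-\Big(\sum_{j=1}^k w_j\Big)^2,$$
which is at least $1$ and has constant negative Hessian entries.

**Lemma 2.1.** *If $J$ is smooth, nonnegative, DR and balanced, then $\chi J(\mathbf 1,\mathbf 0)\le\max_{0\le w\le q}J(w,w)$. In particular, $\chi\le1$.*

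*Proof.* Fix a rational $\eta>0$. Approximate $J$, together with its derivatives up to order three, by a rational polynomial $J'$. The defects $e_j$ of $J'$ are then small up to order two. For a good enough approximation, $J'-\sum_j(u_j-v_j)e_j(w)+\eta\Xi$ is admissible in the definition of $\chi$ and is within $(k^2+2)\eta$ of $J$. Let $\eta\to0$. ∎

**Lemma 2.2.** *Let $z\in[0,1]^E$.*

*(a) If $(1-\alpha)z\le z'\le z+\alpha'(\mathbf 1-z)$ with $\alpha,\alpha'\in[0,1]$, then $F(z')\ge(1-\alpha)(1-\alpha')F(z)$. In particular, $F(z)\le\theta F(z/\theta)$ for $\theta\ge1$.*

*(b) If $z\le(1-\epsilon)\mathbf 1$ and $a\in[0,1]^E$, then $\langle a,\nabla F(z)\rangle\ge-F(z)/\epsilon$. If $0\le a\le z$, then $\langle a,\nabla F(z)\rangle\le F(z)$.*

*(c) Setting $z$ to zero on one of $N$ disjoint sets, chosen uniformly, decreases $F(z)$ by at most $F(z)/N$ in expectation.*

*Proof.* (a) We have $z\wedge z'=(1-\alpha)z+\alpha z''$ for some $0\le z''\le z$. Concavity and nonnegativity give $F(z\wedge z')\ge(1-\alpha)F(z)$. The step up from $z\wedge z'$ to $z'$ is symmetric.

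(b) Concavity gives $0\le F(z+\epsilon a)\le F(z)+\epsilon\langle a,\nabla F(z)\rangle$ and $0\le F(z-a)\le F(z)-\langle a,\nabla F(z)\rangle$.

(c) By the DR property, the $N$ decreases sum to at most the decrease from zeroing all the sets. That decrease is at most $F(z)$. ∎

**Staircase gradients.** Order $E$ as $1,\dots,n$, and let $h_{<i}$ be the vector $h$ with coordinates $i,\dots,n$ set to zero. For $z,h\ge0$ with $z+h\le\mathbf 1$, define
$$\nabla^hF(z)_i=\partial_iF(z+h_{<i}).$$
For $h=0$ this is the gradient. For $z=0$ and $h=\mathbf 1$ it is the greedy subgradient of the Lovász extension [12].

**Lemma 2.3.** *Let $\gamma=\nabla^hF(z)$.*

*(a) For $o\in[0,1]^E$, we have $F(z+h\circ o)-F(z)\ge\langle h\circ\gamma,o\rangle$.*

*(b) If $x_1\ge\dots\ge x_n\ge0$, and $x_i\le\delta$ on the support of $h$, then $\langle h\circ\gamma,x\rangle\ge-\delta F(z)$.*

*Proof.* For (a), raise the coordinates in order. When coordinate $i$ is raised, its derivative is at least $\gamma_i$. For (b), multilinearity gives $\sum_{j<i}h_j\gamma_j=F(z+h_{<i})-F(z)\ge-F(z)$ for all $i\le n+1$. Now sum by parts over the support of $h$. ∎

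**Lemma 2.4** ([1, Lemma 2.3]). *Let $X$ be the average of $N$ independent variables in $[0,1]$, and let $\alpha,\alpha'\in(0,1]$. Then $|X-\mathbf EX|\le\alpha\mathbf EX+\alpha'$ with probability at least $1-2e^{-N\alpha\alpha'/3}$.*

**Lemma 2.5** (Online linear optimization). *Let $c>0$ and suppose that $\langle c,y\rangle\le\Lambda$ on $P$. Given $M$ and $N$, there is a deterministic polynomial-time rule that chooses $y_t\in P$ from $g_1,\dots,g_{t-1}$, with the following guarantee. Whenever $|g_{t,i}|\le Mc_i$ for all $t$ and $i$,*
$$\frac1N\sum_{t=1}^N\langle g_t,o-y_t\rangle\le3M\Lambda\sqrt{\frac{\ln(n+1)}N}\qquad\text{for all }o\in P.$$

*Proof.* The map $y\mapsto(c\circ y/\Lambda,\ 1-\langle c,y\rangle/\Lambda)$ embeds $P$ in a simplex, where the gains have $\ell_\infty$-norm at most $M\Lambda$. On the simplex, negative entropy is $1$-strongly convex in $\ell_1$ and has range $\ln(n+1)$. Following the regularized leader therefore gives the bound with constant $2$ [14, Theorem 2.11]. It suffices to solve each convex program to inverse-polynomial accuracy, which the ellipsoid method does [10]. ∎

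The rule makes no value queries, and $g_t$ may depend on $y_t$.

## 3 A comparison inequality

Call $x$ a *grid point* if each coordinate lies in $\{(1-\epsilon)^j:j\ge1\}$. We order the elements by nonincreasing $x_i$, breaking ties by a fixed order. A *$B$-probe* at $x$ is a triple of vectors $(a,z,h)$ with
$$\|a\|_\infty\le B,\qquad 0\le z\le Bx\wedge(1-\epsilon)\mathbf 1,\qquad 0\le h\le\mathbf 1-z.$$
A number $U>0$ *bounds* $(F,x,o)$ if $F(z)\le U$ whenever $z$ lies below a convex combination of $x$ and $o$.

**Theorem 3.1.** *There is a constant $B=B(\epsilon)\ge1$ and a polynomial-time randomized procedure that, given only a grid point $x$, outputs a point $0\le x'\le x$ and a $B$-probe $(a,z,h)$ with the following property. For every nonnegative submodular $f$, every $o\in[0,1]^E$, and every $U$ that bounds $(F,x,o)$,*
$$\chi F(o)\le\mathbf E\Big[F(x')+\big\langle a\circ\nabla^hF(z),\,o-x\big\rangle\Big]+10\epsilon U.$$

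### 3.1 Building a balanced function

Fix grid values $q_1,\dots,q_k$. We will choose a large constant $T$ and later a small constant $\delta$. Put $W=T+2+1/\min_jq_j$ and $\kappa=1-3\epsilon$, and assume
$$\delta\le\frac{\epsilon}{W(T+1)}.\tag{1}$$

An *instance* is a tuple $(F,x,o,U)$ on a ground set of any size, with $U$ bounding $(F,x,o)$. Its ground set is partitioned into possibly empty sets $E_0,\dots,E_k$. We require $x_i=q_j$ on $E_j$ for $j\ge1$, and $0\le x_i\le\delta$ on $E_0$. By Lemma 2.2(a), $F(z)\le WU$ whenever $z\le(W-1)x+o$. This covers every point at which we bound $F$ from above.

For $p\in\mathbb R_+^{k+1}$, let $x[p]$ have coordinates $p_jx_i$ for $i\in E_j$. Set $\bar p_0=T+1$ and $\bar p_j=(1-\epsilon)/q_j$ for $j\ge1$. Define
$$\Omega=\prod_{j=0}^k[\epsilon/2,\bar p_j],\qquad \bar z=x[\bar p],\qquad \hat o=o\circ\mathbf 1_{E_0},$$
$$I_j(p)=\sum_{i\in E_j}(o_i-x_i)\,\partial_iF(x[p]),\qquad d=F(\bar z)-F(\bar z+\kappa\hat o),\qquad d_+=\max(d,0).$$
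The quantity $I_j$ measures the imbalance in class $j$. The quantity $d$ measures the harm done by the part of $o$ on which $x$ is small. By Lemma 2.2(b) and the DR property,
$$I_j\ge-3WU/\epsilon\ \text{ on }\Omega,\qquad d\ge F(0)-F(\kappa\hat o)\ge-U.\tag{2}$$

**Claim 3.1.** *There are integers $T\ge2$ and $C_*$, and a partition of $\Omega$ into finitely many boxes $\Omega_\ell$, depending only on $\epsilon$ and $q$, such that under (1) every instance satisfies*
$$\chi F(o)\le\max_{p\in[\epsilon/2,1]^{k+1}}F(x[p])+C_*\Big(\sum_{j,\ell}\Big|\int_{\Omega_\ell}I_j\Big|+d_+\Big)+6\epsilon U.$$

*Proof.* We construct a balanced function with $k+1$ pairs of variables and apply Lemma 2.1. In this proof, $y$ and $y'$ stand for any of the variables $u_j,v_j$ with $j\ge1$. We write $\|\cdot\|$ for the largest absolute value of a function and its derivatives up to order two. The constants $C_0,C_1$ depend only on $\epsilon$ and $q$, while $C_2,C_3$ may also depend on $T$.

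**Step 1: Smoothing.** Let $\xi_0,\dots,\xi_k$ be independent, with a fixed smooth density $\psi$ supported in $[1-3\epsilon,1-2\epsilon]$. For $(u,v)\in[0,1]^{2k}$ and $t\in[0,T]$, define a random point $z\le\bar z$ by
$$z_i=\begin{cases}\xi_j\big(\epsilon q_j+o_iu_j+(1-o_i)v_j\big)&i\in E_j,\ j\ge1,\\ \xi_0(\epsilon+t)x_i&i\in E_0.\end{cases}$$
By (1), $z+\kappa\hat o\le(1-\epsilon)\mathbf 1$. Define the following polynomials in $(u,v,t)$:
$$H=\mathbf E\,F(z),\qquad G=\mathbf E\,F(z+\kappa\hat o)+d_+,\qquad D=G-H,\qquad \Gamma=\mathbf E\big[\xi_0\langle\hat o,\nabla F(z)\rangle\big]+2d_+.$$
The functions $H$ and $G$ are nonnegative and DR. The functions $D$ and $\Gamma$ are nonincreasing.

The difference $D^\circ(z)=F(z+\kappa\hat o)-F(z)$ is nonincreasing in $z$, so it lies in $[-d_+,U]$. By concavity and $1\le\xi_0/\kappa\le2$,
$$\xi_0\langle\hat o,\nabla F(z)\rangle\ge(\xi_0/\kappa)D^\circ\ge D^\circ-d_+.$$
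Therefore
$$0\le D\le U+d_+,\qquad D\le\Gamma.\tag{3}$$

Next, $(u_j+\epsilon q_j)D_{u_j}+(v_j+\epsilon q_j)D_{v_j}=\mathbf E[\xi_j\,\partial_{\xi_j}D^\circ]$. Since $D^\circ$ is monotone in $\xi_j$, the right side has absolute value at most $(U+d_+)\max\psi$. Both terms on the left are nonpositive, so each obeys this bound. The same argument applies to $(t+\epsilon)D_t$. Lemma 2.2(b) also gives $H_t,G_t\ge-\delta WU/\epsilon$. Hence
$$|D_y|\le C_0(U+d_+),\qquad |D_t|\le\frac{C_0(U+d_+)}{t+\epsilon},\qquad H_t,G_t\ge-\frac UT.\tag{4}$$

**Step 2: Two variables for $E_0$.** Fix a smooth nonincreasing function $\omega$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For $\nu>0$, put
$$\lambda(t)=\omega(t/T),\qquad \sigma(t)=\int_0^t\lambda,\qquad \rho(s)=\nu(1-e^{-s/\nu}).$$
For $s\in[0,1]$ and all $t\ge0$, evaluate $H,G,D,\Gamma$ at $(u,v,\sigma(t))$ and define
$$J_0=(1-s\lambda)H+s\lambda G,\qquad K=\lambda\,(\Gamma-D),\qquad J_1=J_0+\rho(s)K.$$
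By (3), $J_1\ge J_0\ge0$. The term $\rho K$ is small, but it changes the slope at $s=0$ to $\lambda\Gamma$. For $t\ge T$, the function $J_1$ does not depend on $(s,t)$.

We have $\partial_sJ_1=\lambda\big((1-\rho')D+\rho'\Gamma\big)$. By (3), this is nonincreasing in every variable. So all Hessian entries of $J_1$ that involve $s$ are nonpositive.

For the other entries, we differentiate $J_0$, drop the nonpositive second derivatives of $H$ and $G$, and use the last bound in (4):
$$\partial_y\partial_{y'}J_0\le0,\qquad \partial_t\partial_yJ_0\le|\lambda'||D_y|,\qquad \partial_t^2J_0\le|\lambda'|\frac UT+2|\lambda'||D_t|+|\lambda''|D.$$
The derivatives of $\lambda$ vanish unless $T/2\le t\le T$, and there $\sigma(t)\ge T/2$. By (3) and (4), the last two bounds are $O((U+d_+)/T)$ and $O((U+d_+)/T^2)$, with constants independent of $T$.

Put $m=s+t$ and
$$\Theta=(1-e^{-m/T})\Big(k+1-\sum_{j=1}^kw_j\Big).$$
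This function is nonnegative and DR. Where $m\le T+1$, its Hessian entries in $(s,t)$ are at most $-e^{-2}/T^2$. Its entries mixing $s$ or $t$ with $y$ are there at most $-e^{-2}\min_j\min(q_j,1-q_j)/T$.

Thus for $A_1=C_1(U+d_+)$, all Hessian entries of $J_0+A_1\Theta$ that do not involve $s$ are nonpositive. We now fix an integer $T\ge\max(2,\,C_1(k+1)/\epsilon)$.

**Step 3: Restoring balance.** For a small rational $q_0>0$, introduce the pair
$$u_0=s,\qquad v_0=q_0t/(1-q_0).$$
Then $w_0=q_0m$. The diagonal $u_0=v_0$ is $(s,t)=(q_0m,(1-q_0)m)$, and balance in this pair means $\partial_sJ=\partial_tJ$ there.

At the diagonal point given by $(w,m)$, let $e_j(w,m)$ be the $j$-th defect of $J_1$ for $j\ge1$, and let $e_0(w,m)=\partial_sJ_1-\partial_tJ_1$. For $m\ge T+1$, we have $e_0=0$, and the other $e_j$ do not depend on $m$. Put
$$\Phi=\sum_{j=1}^k(u_j-v_j)e_j(w,m)+(s-q_0m)e_0(w,m),$$
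$$J=J_1-\Phi+A_1\Theta+A_2(\Theta+\Xi),\qquad A_2=C_2\big(\max_j\|e_j\|+\nu\|K\|\big).$$
Here $\Xi$ involves only $w_1,\dots,w_k$. The function $J$ is balanced in all $k+1$ pairs.

Positive Hessian entries can now come only from $\Phi$ and from the entries of $\rho K$ that do not involve $s$. These contributions are $O(\max_j\|e_j\|+\nu\|K\|)$, and those involving $s$ or $t$ vanish for $m\ge T+1$. Wherever a contribution can be nonzero, the corresponding entry of $\Theta+\Xi$ is below a negative constant. So for large enough $C_2$, the function $J$ is DR. Since $\Xi\ge1$, we may also assume $A_2\Xi\ge|\Phi|$, which gives $J\ge J_1\ge0$.

Now apply Lemma 2.1. Its point $(\mathbf 1,\mathbf 0)$ has $s=1$ and $t=0$, so there
$$J\ge G(\mathbf 1,\mathbf 0,0)\ge(1-4\epsilon)F(o).$$
The last step is Lemma 2.2(a), because $\kappa o\le z+\kappa\hat o\le o+\epsilon(\mathbf 1-o)$ at this point. On the diagonal with $w\le q$ and $m\le1$, we have $\Phi=0$ and $A_1\Theta\le\epsilon(U+d_+)$.

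Let $q_0\to0$, and then $\nu\to0$. The function $J_1$ does not depend on $q_0$. So in the first limit, for $m\le T+1$ and with two derivatives,
$$e_j\to b_j(w,\sigma(m))\quad(j\ge1),\qquad e_0\to\lambda(m)\big(b_0(w,\sigma(m))+2d_+\big).$$
Here the chain rule gives
$$b_j(w,t)=\mathbf E[\xi_jI_j(p)],\qquad p_0=\xi_0(\epsilon+t),\qquad p_j=\xi_j(\epsilon+w_j/q_j)\quad(j\ge1).$$
For $w\le q$ and $m\le1$, the diagonal values of $J_1$ converge uniformly to $H(w,w,m)=\mathbf E\,F(x[p])$, where $p\in[\epsilon/2,1]^{k+1}$. We obtain
$$\chi F(o)\le\max_{p\in[\epsilon/2,1]^{k+1}}F(x[p])+C_3\big(\max_j\|b_j\|+d_+\big)+5\epsilon U.\tag{5}$$

**Step 4: Finitely many integrals.** Changing variables from $\xi$ to $p$ expresses $b_j(w,t)$ as the integral of $I_j$ over $\Omega$ against a kernel. This kernel is smooth in $(w,t,p)$ and does not depend on the instance.

Partition $\Omega$ into boxes of diameter at most $\theta$. On each box, replace the kernel and its $(w,t)$-derivatives by their values at the center. This gives
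$$\|b_j\|=O\Big(\sum_\ell\Big|\int_{\Omega_\ell}I_j\Big|+\theta\int_\Omega|I_j|\Big),$$
with a constant independent of $\theta$. By (2), $\int_\Omega|I_j|\le\int_\Omega I_j+6|\Omega|WU/\epsilon$. For small enough $\theta$, substituting into (5) proves the claim. ∎

### 3.2 Choosing the weights

*Proof of Theorem 3.1.* First keep $q$ fixed, and set $\delta=\delta(q)=\epsilon/(W\max(T+1,C_*))$. By Lemma 2.2(a), the maximum in Claim 3.1 can be restricted to a fixed finite set $\mathcal N\subseteq[0,1]^{k+1}$ at a cost of $\epsilon U$.

Associate with each instance having $U=1$ the vector
$$\Big(F(o),\ \ (F(x[p]))_{p\in\mathcal N},\ \ \Big(\int_{\Omega_\ell}I_j\Big)_{j,\ell},\ \ d\Big).$$
These vectors form a convex set. Indeed, we can place two instances on disjoint ground sets and take a convex combination of their functions.

The right side of Claim 3.1 is a maximum of affine functions of this vector. The maximum is over a distribution $\pi$ on $\mathcal N$, weights $a_{j\ell}\in[-C_*,C_*]$, and $\mu\in[0,C_*]$. These choices form a compact convex set, so by the minimax theorem one choice works for every instance. By (2), we may round the weights and $\mu$ upward to rationals, and make $\pi$ rational, at a cost of $\epsilon U$. By scaling, every instance then satisfies
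$$\chi F(o)\le\sum_{p\in\mathcal N}\pi_pF(x[p])+\sum_{j,\ell}a_{j\ell}\int_{\Omega_\ell}I_j+\mu d+8\epsilon U.\tag{6}$$

Let $\bar h=\kappa\mathbf 1_{E_0}$ and $\gamma=\nabla^{\bar h}F(\bar z)$. The two parts of Lemma 2.3 give
$$d\le-\langle\bar h\circ\gamma,o\rangle\le-\langle\bar h\circ\gamma,o-x\rangle+\delta WU,$$
and $\mu\delta W\le\epsilon$.

Draw $x'=x[p]$ with $p\sim\pi$, and choose one of the following two probes with equal probability:

- Draw $p$ uniformly from $\Omega$, say $p\in\Omega_\ell$. Take $z=x[p]$, $h=0$, and $a_i=2|\Omega|a_{j\ell}$ for $i\in E_j$.
- Take $z=\bar z$, $h=\bar h$, and $a=-2\mu\bar h$.

By (6), the inequality of the theorem holds for every instance, with error $9\epsilon U$.

A general grid point need not have a gap between its large and small coordinates, so we create one. Let $\delta_0=1-\epsilon$. For $r=1,\dots,1/\epsilon$, let $q^{(r)}$ list all grid values that are at least $\delta_{r-1}$, and put $\delta_r=\min(\delta(q^{(r)}),\delta_{r-1}/2)$.

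Choose $r$ uniformly and delete the elements with $x_i\in[\delta_r,\delta_{r-1})$. What remains is an instance for $q^{(r)}$. Apply the procedure above to it, and extend its output by zeros. By Lemma 2.2(c), the deletion costs at most $\epsilon U$ in expectation. Finally, take $B$ to be the largest of the numbers $W$, $2C_*$ and $2|\Omega|C_*$ over all $r$. ∎

## 4 Capping the marginal values

Until Section 6.2, assume that we know a number $V$ with $OPT\le V\le2\,OPT$. Since $P$ contains the unit vectors, every marginal value is at most $V$, and $f\le nV$. Let $L$ be the least odd integer above $100\ln n$, and put
$$N_0=\lceil36\ln(n+1)\rceil,\qquad \tau=\frac{\epsilon}{LN_0\lceil\log_2n\rceil},\qquad \Lambda=\frac{11V}\tau=O(\epsilon^{-1}V\log^3n).$$

> **Algorithm 1** Decreasing-Caps
>
> **Input:** $f$, $P$, $V$. **Output:** a point $x^0$ and caps $c$.
>
> 1. Set $x^0\leftarrow0$ and $c\leftarrow V\mathbf 1$.
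> 2. Repeat the following phase $\lceil\log_2n\rceil$ times:
>    - Start the rule of Lemma 2.5 with the current $c$, the bound $\max_{y\in P}\langle c,y\rangle$, $M=1$ and $N=N_0$.
>    - For $t=1,\dots,N_0$:
>      - Obtain $y_t$ and draw $L$ samples $R$ of $R(\tau y_t)$.
>      - Let $\mu_{t,i}$ be the sample median of $\max(f_R(i),0)$.
>      - Give the rule $g_t=\mu_t\wedge c$.
>      - Perform $x^0\leftarrow x^0\oplus\tau y_t$ a total of $L$ times.
>    - Set $c_i\leftarrow\max(V/n,\ \min_tg_{t,i})$ for all $i$.

The algorithm makes $O(n\log^3n)$ value queries. It always produces $x^0\in\epsilon P$ and $V/n\le c_i\le V$. Call a set $Z$ *good* if $f(Z)\le\Lambda$ and $f_Z(i)\le c_i$ for all $i$.

**Claim 4.1.** *With probability at least $1-n^{-10}$, the output has two properties: $\langle c,y\rangle\le\Lambda$ on $P$, and $R(x^0)$ is good with probability at least $1-n^{-20}$.*

*Proof.* By Hoeffding's inequality and a union bound, with the stated probability every median satisfies
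$$\Pr[f_R(i)>\mu_{t,i}]\le\tfrac34,\qquad \Pr[\max(f_R(i),0)\ge\mu_{t,i}]\ge\tfrac14\tag{7}$$
for a fresh $R=R(\tau y_t)$. Assume that this holds.

For $A\subseteq R$, submodularity gives $\sum_{i\in A}f_{R\setminus\{i\}}(i)\le f(R)-f(R\setminus A)\le f(R)$. Hence
$$\tau\langle g_t,y_t\rangle\le4\,\mathbf E\sum_{i\in R}\max\big(f_{R\setminus\{i\}}(i),0\big)\le4F(\tau y_t)\le4V.$$
Suppose that $\max_P\langle c,y\rangle=\Lambda'$ before a phase. By Lemma 2.5, after the phase it is at most $V+4V/\tau+\Lambda'/2$. It starts at no more than $nV$, so it ends at no more than $3V+8V/\tau\le\Lambda$.

The set $Z=R(x^0)$ is distributed as a union of independent sets, with $L$ copies of $R(\tau y_t)$ for every round of every phase. Each final cap $c_i$ either equals $V$ or is at least one of the medians $\mu_{t,i}$. In the second case, $f_Z(i)>c_i$ forces the marginal value of $i$ to exceed that median in all $L$ corresponding copies. By (7), this has probability at most $(3/4)^L\le n^{-28}$.

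It remains to bound $f(Z)$. Reveal $Z$ in order and cut it into consecutive pieces, closing a piece when its own value first reaches $4V$. Every piece has value at most $5V$.

Suppose that a piece starts at position $j$. Then $\mathbf E\,f(Z\cap[j,n])\le V$. Given that the piece closes, Lemma 2.2(a) shows that this expectation is at least $(1-\epsilon)4V$. So the piece closes with conditional probability at most $1/2$. By subadditivity, $f(Z)\le5LV\le\Lambda$ except with probability $2^{-L}$. ∎

From now on assume the two properties in Claim 4.1. Draw $Z=R(x^0)$ conditioned on being good, and set $\phi(S)=f(Z\cup S)$. Every realization of $\phi$ is nonnegative and submodular, and satisfies
$$\phi(\emptyset)\le\Lambda,\qquad \phi_S(A)\le c(A)\quad\text{for all }S,A.$$
Let $\bar F$ be the multilinear extension of $\mathbf E[\phi]$. For all $z$,
$$\partial_i\bar F(z)\le c_i,\qquad |\bar F(z)-F(z\oplus x^0)|\le V/n.\tag{8}$$

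We analyze the algorithm as if it could draw $\phi$. In fact it draws $Z$ without conditioning. It makes fewer than $n^2$ draws, so the two executions can be coupled to agree except with probability $n^{-18}$.

## 5 Estimating a staircase gradient

Let $\beta,\eta\in[1/n,1/4]$. In this section, $x$ is a grid point on $E$ or on a subset of $E$, and it satisfies
$$\langle c,x\rangle\le2\Lambda,\qquad c_ix_i\ge\frac{\beta V}{2n}\quad\text{for all }i.\tag{9}$$
The vectors $z,h$ come from a $B$-probe at $x$. We want to estimate $\gamma=\nabla^h\bar F(z)$.

A *level* is the set of all elements with a given value of $x_i$. Each level is an interval of the order. Since $x_i\ge\beta/(2n)$, there are $O_\epsilon(\log n)$ levels.

> **Algorithm 2** Deficit-Sample
>
> **Input:** $z$, $h$, a level $A_0$. **Output:** a vector $X\in\mathbb R_+^{A_0}$.
>
> 1. Draw $\phi$ and independent uniform numbers $\zeta_i\in[0,1]$. Let $R=\{i:\zeta_i<z_i\}$.
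> 2. For an interval $A$, define the following quantities, evaluated only when needed:
> $$S_A=R\cup\{i<\min A:\zeta_i<z_i+h_i\},\qquad \Delta(A)=c(A)-\phi_{S_A}(A).$$
> 3. If $\Delta(A_0)=0$, return $0$. Otherwise set $A\leftarrow A_0$.
> 4. While $|A|>1$, split $A$ into two halves. Move to a half $A'$ with probability $\Delta(A')/\Delta(A)$. With the remaining probability, return $0$.
> 5. On reaching $\{i\}$, return $\Delta(A_0)\mathbf 1_{\{i\}}$.

**Claim 5.1.** *Algorithm 2 is well defined and makes $O(\log n)$ value queries. For $i\in A_0$, we have $\mathbf EX_i=c_i-(1-z_i)\gamma_i$.*

*Proof.* The caps give $\Delta\ge0$. Let $A$ have halves $A_1,A_2$, in this order. Then $S_{A_1}=S_A$. The set $S_A\cup A_1$ contains $S_{A_2}$, and the two differ only within $A_1$. By submodularity,
$$\phi_{S_A}(A)=\phi_{S_A}(A_1)+\phi_{S_A\cup A_1}(A_2)\le\phi_{S_{A_1}}(A_1)+\phi_{S_{A_2}}(A_2).$$
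Thus $\Delta(A)\ge\Delta(A_1)+\Delta(A_2)$, and the transition probabilities are valid.

Their product along the path to $\{i\}$ is $\Delta(\{i\})/\Delta(A_0)$, so $\mathbf EX_i=\mathbf E\,\Delta(\{i\})$. Finally, $S_{\{i\}}$ is distributed as $R(z+h_{<i})$, and it omits $i$ with probability $1-z_i$. This gives the stated expectation. ∎

**Claim 5.2.** *With $O_\epsilon\big(\frac{\Lambda}{V\beta\eta^2}\,n\log^3n\big)$ value queries, we can find $\hat\gamma$ such that, with probability at least $1-n^{-5}$,*
$$|\hat\gamma_i-\gamma_i|\le\eta\,(c_i+|\gamma_i|)\qquad\text{for all }i.$$

*Proof.* Consider the level $A_0$ on which $x_i=q$. Since $\phi\ge0$,
$$\Delta(A_0)\le c(A_0)+\phi(S_{A_0})\le\Lambda+c(R)+c(\{i:x_i\ge q\}).$$
This is always at most $\Lambda+2nV$. By (9), the last term is at most $2\Lambda/q$.

The sum $c(R)$ has independent terms in $[0,V]$ and mean at most $2B\Lambda$. By the Chernoff bound, it exceeds $4B\Lambda$ with probability at most $n^{-20}$. Outside this event, (9) gives
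$$\Delta(A_0)\le\frac{7B\Lambda}q\le\frac{14B\Lambda n}{V\beta}\,c_i\qquad\text{for every }i\in A_0.$$
Replace a sample by $0$ if $\Delta(A_0)>7B\Lambda/q$. With $\alpha=\epsilon\eta/3$, this changes $\mathbf EX_i$ by less than $\alpha c_i$.

Average $O\big(\frac{B\Lambda n}{V\beta\alpha^2}\log n\big)$ samples. By Lemma 2.4, with probability at least $1-n^{-6}$ the average $\hat X_i$ is within
$$\alpha(\mathbf EX_i+2c_i)\le\alpha(3c_i+|\gamma_i|)$$
of $\mathbf EX_i$. Since $1-z_i\ge\epsilon$, the estimate $\hat\gamma_i=(c_i-\hat X_i)/(1-z_i)$ has the required accuracy. Repeat this for every level and take a union bound. ∎

## 6 Complete algorithm

We use the parameters
$$M=\frac{10B\Lambda}{\epsilon^2V},\qquad M'=2BM,\qquad \beta=\frac\epsilon{M'},\qquad \eta=\frac{\epsilon V}{4M'\Lambda},\qquad b_i=\frac{\beta V}{nc_i}.$$
Thus $M$, $M'$ and $1/\beta$ are $O_\epsilon(\log^3n)$, and $1/\eta=O_\epsilon(\log^6n)$. Also $b_i\le\beta$ and $\langle c,b\rangle=\beta V$.

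### 6.1 One round

We add $b$ to the current point in order to obtain (9). The sum need not lie in $P$, but $b$ contributes little value and is removed afterwards. We also set aside the elements whose derivatives can be very negative.

> **Algorithm 3** One-Round
>
> **Input:** $y\in P$. **Output:** a point $y'\le y$ and a vector $g$.
>
> 1. Let $x_i$ be the largest grid value at most $y_i+b_i$. Put $r_i=x_i/(y_i+b_i)$.
> 2. Let $z^*=Bx\wedge(1-\epsilon)\mathbf 1$. Estimate $\gamma^*=\nabla^{\mathbf 1-z^*}\bar F(z^*)$ by Claim 5.2. Let $Y=\{i:\hat\gamma^*_i<-Mc_i\}$.
> 3. On the ground set $E\setminus Y$, draw $x'$ and $(a,z,h)$ by Theorem 3.1. Estimate $\gamma=\nabla^h\bar F(z)$ by Claim 5.2.
> 4. For $i\in Y$, put $g_i=r_ic_i$. For $i\notin Y$, let $g_i$ be $r_ia_i\hat\gamma_i$ truncated to $[-M'c_i,M'c_i]$.
> 5. Return $y'=x'\wedge y$ and $g$, with $x'$ extended by zeros on $Y$.

**Claim 6.1.** *Algorithm 3 makes $O_\epsilon(n\log^{21}n)$ value queries, and $|g_i|\le M'c_i$ always holds. For every $o\in P$,*
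$$\chi\bar F(o)\le\mathbf E\big[\bar F(y')+\langle g,o-y\rangle\big]+41\epsilon V.$$

*Proof.* We have $1-2\epsilon\le r_i\le1$, so (9) holds and Claim 5.2 gives the query bound. The bound on $g$ is immediate.

Condition on an accurate estimate in Step 2. Then $\gamma_i^*\le-Mc_i/2$ for $i\in Y$, and $\gamma_i^*\ge-2Mc_i$ for $i\notin Y$. By Lemma 2.3(b) and $\bar F(z^*)\le\Lambda+\langle c,z^*\rangle$,
$$\epsilon\sum_ix_i(c_i-\gamma_i^*)\le\sum_ix_i(1-z_i^*)(c_i-\gamma_i^*)\le2\Lambda+\bar F(z^*)\le5B\Lambda.$$
All terms of the first sum are nonnegative, so
$$\sum_{i\in Y}c_ix_i\le\frac{10B\Lambda}{\epsilon M}=\epsilon V.\tag{10}$$

In Step 3, the derivative $\gamma_i$ is taken at a point below $z^*+(\mathbf 1-z^*)_{<i}$. Hence $-2Mc_i\le\gamma_i\le c_i$ for $i\notin Y$. Define $\tilde g_i=c_i$ on $Y$ and $\tilde g_i=a_i\gamma_i$ elsewhere. Then $|\tilde g_i|\le M'c_i$.

Let $o'=r\circ o$. Since $x^0\in\epsilon P$, Lemma 2.2(a) and (8) give $\bar F\le(1+\epsilon)V+V/n$ on $P$. Raising a point by at most $b$ adds at most $\beta V$. So $U=3V$ bounds $(\bar F,x,o')$, and it still does after $Y$ is deleted.

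Deleting $Y$ decreases $\bar F(o')$ by at most $\sum_{i\in Y}c_io'_i$. By (10), this is at most $\sum_{i\in Y}c_i(o_i'-x_i)+\epsilon V$. Theorem 3.1 now gives
$$\chi\bar F(o')\le\mathbf E\big[\bar F(x')+\langle\tilde g,o'-x\rangle\big]+31\epsilon V.$$
We convert each term as follows.

- By Lemma 2.2(a), $\bar F(o')\ge\bar F(o)-6\epsilon V$.
- Since $x'\le y+b$, we have $\bar F(x')\le\bar F(y')+\epsilon V$.
- Since $o'-x=r\circ(o-y-b)$ and $M'\langle c,b\rangle=\epsilon V$, we have $\langle\tilde g,o'-x\rangle\le\langle r\circ\tilde g,o-y\rangle+\epsilon V$.
- If the estimate in Step 3 is accurate, then $|g_i-r_i\tilde g_i|\le2\eta M'c_i$. Replacing $r\circ\tilde g$ by $g$ then costs at most $4\eta M'\Lambda=\epsilon V$.

Each estimate fails with probability at most $n^{-5}$, and a failure costs $O(M'\Lambda)$. Failures therefore contribute less than $\epsilon V$ in expectation. ∎

### 6.2 Final algorithm

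> **Algorithm 4** Main algorithm, given $V$
>
> **Input:** $f$, $P$, $V$. **Output:** a point of $P$.
>
> 1. Run Decreasing-Caps to obtain $x^0$ and $c$.
> 2. Start the rule of Lemma 2.5 with $c$, $\Lambda$, $M'$ and $N=\lceil(3M'\Lambda/(\epsilon V))^2\ln(n+1)\rceil$.
> 3. For $t=1,\dots,N$, obtain $y_t$, compute $(y_t',g_t)\leftarrow$ One-Round$(y_t)$, and give $g_t$ to the rule.
> 4. Choose $t$ uniformly and return $(y_t'\oplus x^0)/(1+\epsilon)$.

*Proof of Theorem 1.1.* The output lies in $P$, because $y'_t\in P$ and $x^0\in\epsilon P$. Since $N=O_\epsilon(\log^{13}n)$, one run makes $O_\epsilon(n\log^{34}n)$ value queries.

Let $o$ maximize $F$ over $P$. Apply Claim 6.1 in each round, conditioned on the past, and average over the rounds. By Lemma 2.5, the inner products average to at most $\epsilon V$. For uniform $t$, this gives
$$\mathbf E\,\bar F(y'_t)\ge\chi\bar F(o)-42\epsilon V.$$
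Lemma 2.2(a) and (8) give $\bar F(o)\ge(1-\epsilon)OPT-V/n$. They also show that the output has value at least $(\bar F(y_t')-V/n)/(1+\epsilon)$. Allowing for the failure events of Section 4, its expected value is $(\chi-O(\epsilon))OPT$, with an absolute constant.

It remains to find $V$. Let $f_{\max}$ be the largest value of a set of size at most one. If $f_{\max}=0$, then $f=0$ and there is nothing to do. Otherwise $f_{\max}\le OPT\le nf_{\max}$, so one of the guesses $V=2^jf_{\max}$ with $0\le j\le\lceil\log_2n\rceil$ is valid. The query budget of a run does not depend on the guess. A run that encounters a violated precondition, such as an invalid transition probability, returns $0$.

Running all guesses would cost one more logarithmic factor. We recover it by sharing the samples across levels in Claim 5.2, as follows. Let $q_{A_0}$ be the value of $x$ on a level $A_0$, and give the level the weight
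$$\omega_{A_0}=5B\Lambda\,q_{A_0}+q_{A_0}\,c(\{i:x_i\ge q_{A_0}\}).$$
The proof of Claim 5.2 shows that $\Delta(A_0)\le\omega_{A_0}/q_{A_0}$ unless $c(R)>4B\Lambda$. So we may truncate at this value, and the level then needs only $O\big(\frac{\omega_{A_0}n}{V\beta\alpha^2}\log n\big)$ samples. The grid is geometric, so
$$\sum_{A_0}\omega_{A_0}\le\frac{5B\Lambda+\langle c,x\rangle}{\epsilon}=O_\epsilon(\Lambda).$$
This removes the factor for the number of levels. All guesses together therefore use $O_\epsilon(n\log^{34}n)$ queries.

Since $0\le f\le nf_{\max}$, Lemma 2.4 estimates the value of each output to within $2\epsilon\,OPT$, with high probability, from $O(\epsilon^{-2}n\log n)$ samples. Return the output with the largest estimate. Rescaling $\epsilon$ finishes the proof. ∎

*Proof of Theorem 1.2.* Delete the loops. The matroid polytope is then solvable and down-closed, and it contains the unit vectors. The maximum of $F$ over it is at least the value of every independent set. Apply Theorem 1.1 to obtain a point $x$.

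Swap rounding [6] converts a point $x$ of the matroid polytope into a random independent set $S$ with $\mathbf E[f(S)]\ge F(x)$ for every submodular $f$, monotone or not. It runs in polynomial time and makes no value queries. ∎
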